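# PRINCIPAL-ANGLE RECOVERY FROM IRL GRADIENTS: A SHORT PROOF BY PAIRING VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In inverse reinforcement learning (IRL), the sensitivity of reward transfer depends on the principal angles between Potential Shaping Spaces. Anonymous (2027) estimates these angles by truncating the SVDs of two noisy gradient matrices, and bounds the error using Wedin's theorem, basis alignment, and a cross-Gram expansion. We give an elementary proof of that guarantee which never measures a distance between subspaces. Each vector in an estimated space is a combination of noisy gradients, and we pair it with the same combination of noiseless gradients. One inequality for three vectors, inserted into the max–min formula for singular values, then controls every principal angle. Under unchanged hypotheses, the argument improves the bound from $\sqrt2(\xi_0+\xi_1)+2\xi_0\xi_1$ to $\xi_0+\xi_1$, where $\xi_k$ is the relative noise level in environment $k$. The same lemma bounds the distortion caused by the reward Jacobian, and the full end-to-end guarantee follows.

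## 1 INTRODUCTION

Expert behavior cannot distinguish rewards that differ by potential-based shaping (Ng et al., 1999), and this ambiguity matters when the dynamics change. Schlaginhaufen & Kamgarpour (2024) bounded the resulting transfer error in terms of principal angles between shaping spaces. Anonymous (2027), hereafter the *source paper*, estimates these angles from IRL gradients by Dimension-Calibrated Truncated SVD (DC-TSVD). Its main result, Theorem 4, bounds the error due to noisy gradients. Together with its Proposition 1 and Theorem 1, this gives an end-to-end guarantee, its inequality (15).

The underlying matrix problem has a long history. Björck & Golub (1973) and Golub & Zha (1994) studied how principal angles respond to perturbations of spanning matrices. Wedin (1972) bounded the displacement of a singular subspace. Wedin (1983) and Knyazev & Argentati (2002; 2006) bounded changes in angles by such displacements. For two noisy low-rank matrices, Feng et al. (2018) combined Wedin's theorem with principal-angle analysis, and Sergazinov et al. (2024) analyzed products of estimated projectors. The shortest proof we can assemble from this literature first bounds the distance between each true and estimated projector, and then converts these distances into cosine errors. This raises a question: *Can the angles be compared without first bounding the distances between the subspaces?*

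They can, because the two subspaces share a parameterization. Let $G$ be a noisy version of a rank-$m$ matrix $G^\star$, and let $\mathcal V$ be spanned by the leading $m$ right singular vectors of $G$. Whenever the desired bound is nontrivial, the estimated space is $G\mathcal V$ and the true space is $G^\star\mathcal V$. The estimated and true cosines are therefore max–min values *over the same sets*, and it suffices to compare the two objectives pointwise.

The ingredients are classical. Variational descriptions of principal angles appear in Schmidt (1967). Beyn & Hüls (2023) use one to pass from a triangle inequality for vectors to one for the largest principal angle. Alber et al. (2026, Proposition 5.7) use one to track angles under a linear isomorphism. Our three-vector inequality comes from inequality (1.3) of Knyazev & Argentati (2006). What we contribute is their use with a shared parameterization:

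- We prove the source paper's Theorem 4, with a smaller bound, from the SVD alone. The entire proof is in Appendices A.1 and B.
- We obtain its Theorem 1 from the same lemma, so observation noise and Jacobian distortion no longer need separate perturbation arguments.

## 2 PROBLEM FORMULATION

**Shaping and Gradient Spaces.** Consider transition laws $P^0,P^1$ on finite state and action spaces $\mathcal S,\mathcal A$, with $|\mathcal A|\ge2$ and discount $\gamma\in(0,1)$. Set

$$D=|\mathcal S||\mathcal A|,\qquad r=|\mathcal S|,\qquad m=D-r,\qquad q=m-r.$$

Throughout, $k\in\{0,1\}$. The Potential Shaping Space is the $r$-dimensional space $\mathcal U_k=\operatorname{im}(E-\gamma P^k)\subseteq\mathbb R^D$, where $(Ef)(s,a)=f(s)$. Given a reward Jacobian $J\in\mathbb R^{D\times d}$, the Identifiable Reward Space and the Theoretical Gradient Space are

$$\mathcal W_k=\mathcal U_k^\perp,\qquad \mathcal G_k=J^\top\mathcal W_k .$$

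**Principal Angles.** Vector norms are Euclidean, matrix norms are spectral, and singular values are in decreasing order. For subspaces $\mathcal X,\mathcal Y$ of equal dimension with orthonormal basis matrices $X,Y$, the principal-angle cosines are

$$\rho_j(\mathcal X,\mathcal Y)=\sigma_j(Y^\top X).$$

This is the standard singular-value form of the recursive definition (Björck & Golub, 1973), and the form used in the source paper's Theorem 4. We write

$$\rho_j^{\rm PS}=\rho_j(\mathcal U_0,\mathcal U_1),\qquad \rho_j^{\rm comp}=\rho_j(\mathcal W_0,\mathcal W_1),\qquad \rho_j^{\rm grad}=\rho_j(\mathcal G_0,\mathcal G_1).$$

## 3 GRADIENT GEOMETRY THROUGH PAIRED VECTORS

We first state the comparison lemma and then relate the shaping spaces to the noiseless gradient spaces. Appendix A contains the proofs.

### 3.1 Subspaces with a Shared Parameterization

**Lemma 1 (Pairing)** *Let $\mathcal V_0,\mathcal V_1$ be $m$-dimensional real vector spaces, and let $F_k,F_k':\mathcal V_k\to\mathbb R^p$ be linear, with $F_k$ injective. Suppose that $0\le\delta_k<1$ and*

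$$\|F_kv-F_k'v\|\le\delta_k\|F_kv\|\qquad\text{for all }v\in\mathcal V_k. \tag{1}$$

*Then each $F_k'$ is injective, and for $j=1,\dots,m$,*

$$\big|\rho_j(F_0\mathcal V_0,F_1\mathcal V_1)-\rho_j(F_0'\mathcal V_0,F_1'\mathcal V_1)\big|\le\delta_0+\delta_1 .$$

### 3.2 From Shaping Spaces to Gradient Spaces

Taking orthogonal complements only shifts the index. This known fact is Proposition 1 of the source paper; see also Knyazev & Argentati (2006, Theorem 2.7).

**Proposition 1 (Index Shift under Complementation)** *We have $\rho_j^{\rm comp}=1$ for $j\le q$, and $\rho_{q+j}^{\rm comp}=\rho_j^{\rm PS}$ for $j=1,\dots,r$.*

To pass from $\mathcal W_k$ to $\mathcal G_k$, we use the source paper's expressivity condition.

**Assumption 1 (Expressivity)** *$\mathcal W_0+\mathcal W_1\subseteq\operatorname{im}J$.*

Let $T=(JJ^\top)^{1/2}$, let $\Pi_k$ be the orthogonal projector onto $\mathcal W_k$, and define $A_k:\mathcal W_k\to\mathcal W_k$ by $A_kv=\Pi_kTv$. Since $T$ is positive definite on $\operatorname{im}J$, every nonzero $v\in\mathcal W_k$ satisfies $\langle v,A_kv\rangle=\langle v,Tv\rangle>0$. Hence $T$ is injective on $\mathcal W_k$ and $A_k$ is invertible. Define

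$$\varepsilon_k=\|(I-\Pi_k)TA_k^{-1}\|,\qquad \eta_k=\frac{\varepsilon_k}{\sqrt{1+\varepsilon_k^2}} .$$

Pairing $Tv$ with $A_kv$ gives the source paper's Theorem 1.

**Theorem 1 (Jacobian Distortion)** *Under Assumption 1,*

$$|\rho_j^{\rm grad}-\rho_j^{\rm comp}|\le\eta_0+\eta_1,\qquad j=1,\dots,m.$$

*In particular, the error is at most $2c$ if $\varepsilon_0,\varepsilon_1\le c$.*

## 4 RECOVERY FROM NOISY GRADIENTS

The observed gradient matrices are

$$G_k=G_k^\star+N_k\in\mathbb R^{d\times n},$$

where $G_k^\star$ has rank $m$ and column space $\mathcal G_k$. Put $\tau_k=\sigma_m(G_k^\star)$. The following condition is equivalent to the source paper's Assumption 3.

**Assumption 2 (Noise below the Weakest Signal)** *$\|N_k\|<\tau_k$ for $k\in\{0,1\}$.*

Fix any SVD of $G_k$, and let $\widehat{\mathcal G}_k$ be the span of its leading $m$ left singular vectors. Define

$$\hat\rho_j=\rho_j(\widehat{\mathcal G}_0,\widehat{\mathcal G}_1),\qquad \xi_k=\frac{\|N_k\|}{\tau_k-\|N_k\|}.$$

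DC-TSVD returns $\hat\rho_{q+1},\dots,\hat\rho_{q+r}$. Pairing $G_kv$ with $G_k^\star v$ gives the main theorem, proved in Appendix B.

**Theorem 2 (Recovery by Truncated SVD)** *Under Assumption 2,*

$$|\hat\rho_j-\rho_j^{\rm grad}|\le\xi_0+\xi_1,\qquad j=1,\dots,m. \tag{2}$$

Since $\xi_0+\xi_1\le\sqrt2(\xi_0+\xi_1)+2\xi_0\xi_1$, this implies the source paper's Theorem 4. Under both assumptions, Proposition 1, Theorems 1 and 2, and the triangle inequality give

$$|\hat\rho_{q+j}-\rho_j^{\rm PS}|\le\xi_0+\xi_1+\frac{\varepsilon_0}{\sqrt{1+\varepsilon_0^2}}+\frac{\varepsilon_1}{\sqrt{1+\varepsilon_1^2}},\qquad j=1,\dots,r, \tag{3}$$

which implies its inequality (15).

**Remark 1 (The Leading Constant)** *Theorem 2 uses no IRL structure, and for general matrices its constant is optimal. Take $G_0^\star=(1,0)^\top$, $G_1^\star=(0,1)^\top$, $G_0=(1,t)^\top$, and $G_1=(t,1)^\top$. The error is $2t/(1+t^2)$ and the bound is $2t/(1-t)$, so their ratio tends to one as $t\downarrow0$.*

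## 5 COMPARISON WITH EXISTING PROOFS

**Basis Alignment.** The source paper quotes Wedin's theorem and uses a further SVD to align each estimated basis with a true one. It then bounds the residuals, expands the cross-Gram matrix into four terms, and applies Weyl's inequality. The alignment introduces the factor $\sqrt2$, and the expansion introduces $2\xi_0\xi_1$.

**Projector Distances.** The shortest earlier route we know combines Wedin's theorem with the cosine bound of Knyazev & Argentati (2006, Theorem 3.2). It also yields (2), so we claim no novelty for the improved constant. Let $Q_k,\widehat Q_k$ be the orthogonal projectors onto $\mathcal G_k,\widehat{\mathcal G}_k$. Written out and specialized to this problem, that route has five steps:

1. Show that $\sigma_m(G_k)\ge\tau_k-\|N_k\|$.
2. Deduce $\|(I-Q_k)\widehat Q_k\|\le\xi_k$, the exact-rank case of Wedin's theorem.
3. Use equality of dimensions to prove $\|(I-\widehat Q_k)Q_k\|=\|(I-Q_k)\widehat Q_k\|$.
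4. Prove that $\|\widehat Q_k-Q_k\|$ equals the maximum of these two norms.
5. Identify the cosines with singular values of $Q_0Q_1$ and $\widehat Q_0\widehat Q_1$, bound the difference of these products, and apply Weyl's inequality.

**Pairing.** Our proof keeps Step 1 and reduces Step 2 to $\|N_kv\|\le\xi_k\|G_kv\|$. Steps 3 and 4 serve to make a one-sided estimate two-sided. Once vectors are paired they are unnecessary, because the angle between two vectors is already symmetric. In place of Step 5 we use the max–min formula directly, which the other proofs need in any case to obtain Weyl's inequality. Thus only the one-dimensional case of the Knyazev–Argentati bound is needed, and it is proved below in a few lines.

# APPENDIX

## A PROOFS FOR SECTION 3

We use the Courant–Fischer formula

$$\sigma_j(M)=\max_{\dim\mathcal L=j}\ \min_{u\in\mathcal L}\frac{\|Mu\|}{\|u\|}, \tag{4}$$

where, here and below, extrema over vectors exclude zero. To verify it, note that the span of the first $j$ right singular vectors attains $\sigma_j(M)$. Conversely, every $j$-dimensional $\mathcal L$ contains a nonzero vector orthogonal to the first $j-1$ of them, and for that vector the ratio is at most $\sigma_j(M)$.

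### A.1 Proof of Lemma 1

Write $\kappa(x,z)=|\langle x,z\rangle|/(\|x\|\|z\|)$. For nonzero $x,y,z$, with $\phi$ the angle between $x$ and $y$,

$$|\kappa(x,z)-\kappa(y,z)|\le\sin\phi\le\frac{\|x-y\|}{\|x\|}. \tag{5}$$

Indeed, each of $x/\|x\|$ and $y/\|y\|$ equals $\cos\phi$ times the other plus a vector of length $\sin\phi$. Taking inner products with $z/\|z\|$ shows that each of $\kappa(x,z)$ and $\kappa(y,z)$ exceeds the other by at most $\sin\phi$. The second inequality holds because $\|x\|\sin\phi$ is the distance from $x$ to the line $\mathbb Ry$.

By (1), $\|F_k'v\|\ge(1-\delta_k)\|F_kv\|$, so $F_k'$ is injective.

Let $X,Y$ be orthonormal basis matrices of $F_0\mathcal V_0,F_1\mathcal V_1$. By Cauchy–Schwarz, $\|Y^\top x\|/\|x\|=\max_{w\in\mathcal V_1}\kappa(x,F_1w)$. Applying (4) to $Y^\top X$ and making the invertible linear substitution $Xu=F_0v$ gives

$$\rho_j(F_0\mathcal V_0,F_1\mathcal V_1)=\max_{\substack{\mathcal L\subseteq\mathcal V_0\\ \dim\mathcal L=j}}\ \min_{v\in\mathcal L}\ \max_{w\in\mathcal V_1}\ \kappa(F_0v,F_1w). \tag{6}$$

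The same formula holds for $F_0',F_1'$, over the same $\mathcal L,v,w$. By (1) and (5), applied once in each argument,

$$|\kappa(F_0v,F_1w)-\kappa(F_0'v,F_1'w)|\le\delta_0+\delta_1 .$$

Taking maxima and minima preserves a uniform bound on a difference, which proves the lemma. ∎

### A.2 Proof of Proposition 1

This is the source paper's argument, condensed for completeness. It is not needed for Theorem 2. Let $X,Y,X_\perp,Y_\perp$ be orthonormal basis matrices of $\mathcal U_0,\mathcal U_1,\mathcal W_0,\mathcal W_1$, and set $C=X^\top Y$, $H=X_\perp^\top Y_\perp$, and $B=X_\perp^\top Y$. From $XX^\top+X_\perp X_\perp^\top=I=YY^\top+Y_\perp Y_\perp^\top$ we get

$$C^\top C=I_r-B^\top B,\qquad HH^\top=I_m-BB^\top .$$

The spectrum of $BB^\top$ is that of $B^\top B$ with $m-r=q$ further zeros. The singular values of $H$ are therefore those of $C$ with $q$ further ones. ∎

### A.3 Proof of Theorem 1

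For $v\in\mathcal W_k$, put $a=\|A_kv\|$ and $b=\|Tv-A_kv\|=\|(I-\Pi_k)Tv\|$. Then $b\le\varepsilon_ka$ by the definition of $\varepsilon_k$, and $a^2+b^2=\|Tv\|^2$ by Pythagoras. Hence $(1+\varepsilon_k^2)b^2\le\varepsilon_k^2\|Tv\|^2$, that is,

$$\|Tv-A_kv\|\le\eta_k\|Tv\|.$$

Apply Lemma 1 with $\mathcal V_k=\mathcal W_k$, $F_k=T$, $F_k'=A_k$, and $\delta_k=\eta_k<1$. Since $A_k\mathcal W_k=\mathcal W_k$,

$$|\rho_j(T\mathcal W_0,T\mathcal W_1)-\rho_j^{\rm comp}|\le\eta_0+\eta_1 .$$

Finally, $\langle Tv,Tw\rangle=\langle J^\top v,J^\top w\rangle$ for all $v,w$. Thus $J^\top$ is also injective on $\mathcal W_k$, and (6) gives $\rho_j(T\mathcal W_0,T\mathcal W_1)=\rho_j^{\rm grad}$. ∎

## B PROOF OF THEOREM 2

Cosines lie in $[0,1]$, so we may assume $\xi_0,\xi_1<1$. Taking $\mathcal L$ in (4) to be the row space of $G_k^\star$ gives

$$\sigma_m(G_k)\ge\tau_k-\|N_k\|>0 .$$

Let $\mathcal V_k$ be the span of the leading $m$ right singular vectors in the chosen SVD of $G_k$. Then $G_k$ maps $\mathcal V_k$ bijectively onto $\widehat{\mathcal G}_k$, and every $v\in\mathcal V_k$ satisfies

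$$\|G_kv-G_k^\star v\|\le\|N_k\|\,\|v\|\le\frac{\|N_k\|}{\sigma_m(G_k)}\|G_kv\|\le\xi_k\|G_kv\| .$$

Apply Lemma 1 with $F_k=G_k$, $F_k'=G_k^\star$, and $\delta_k=\xi_k$. It shows that $G_k^\star$ is injective on $\mathcal V_k$, so $G_k^\star\mathcal V_k$ is the whole $m$-dimensional column space $\mathcal G_k$. The inequality of the lemma is then exactly (2). ∎

## C LIMITATIONS

The argument simplifies the analysis and leaves the model unchanged. As in the source paper, the guarantee is deterministic, the signal must have rank $m$, and all noiseless gradients from one environment must lie in a single space $\mathcal G_k$. Sampling rates and parameter-dependent gradient spaces are not addressed.
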